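# Likelihood ratio ordered priors with independent components in both mixture representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood ratio ordered pair of distributions has two mixture representations: either member is a mixture of one-sided truncations of the other. In this article, we ask which priors make the distribution being truncated independent of the mixing distribution in both representations at once. For strictly ordered pairs on a finite set, we give a complete answer without assuming that the prior has a density. Apart from point masses, there is exactly one such prior for each prior mean and each value of a scalar precision. Its posterior distribution can be computed and sampled exactly. We then construct the corresponding nonparametric prior on the real line. It has large support, has beta process marginals with prescribed means, and reduces to the Dirichlet process when the two means agree. A distributional identity for three independent Dirichlet processes follows.

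## 1 Introduction

Suppose that the distribution functions $F$ and $G$ have densities, or mass functions, whose ratio $f/g$ is non-increasing, so that $F\le_{\rm LR}G$. Jauch et al. (2021) showed that $f$ is then essentially a mixture of upper truncations of $g$, with a unique mixing distribution $U$. Likewise, $g$ is a mixture of lower truncations of $f$, with a unique mixing distribution $V$. By assigning independent priors to $G$ and $U$, they obtained a Bayesian counterpart to the methods of Dykstra et al. (1995) and Westling et al. (2023).

The choice between the two representations is arbitrary. Negating the observations and swapping the sample labels preserves the order constraint but exchanges the representations. We therefore call a prior *doubly independent* if
$$G\perp U\quad\text{and}\quad F\perp V.$$
Do nondegenerate priors of this kind exist, and what are they? Since $F$ and $V$ each depend on both $G$ and $U$, even existence is not obvious.

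This article classifies the doubly independent priors for strictly ordered finite discrete distributions and extends them to the real line. Like Dirichlet priors, they are specified by a prior mean and one precision parameter.

The question is in the spirit of Geiger and Heckerman (1997), who derived the Dirichlet prior from parameter independence in the two factorizations of a contingency table. For two support points, our classification is the neutrality characterization of the Dirichlet distribution (Darroch and Ratcliff, 1971; Fabius, 1973).

For $d$ support points, the closest work concerns graphical models. After a change of variables, our family becomes the graph inverted Dirichlet distribution of Kołodziejek et al. (2023) on a path with $2d-2$ vertices. Their factorization theorem gives the easy direction of our result. The strongest converse we know of is Theorem 1.7 of Gyotoku et al. (2026). In our terms, it assumes that all $2d-2$ hazards describing $(G,U)$ are mutually independent, and likewise for $(F,V)$. We assume nothing about the dependence within $G$, $U$, $F$, or $V$. Our main task is to show that the two independence statements above force all the others. Proofs are collected in the supplementary material.

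## 2 The doubly independent priors

### 2.1 Overview

We begin with the classification on a finite set and then turn to the real line. Throughout, we absorb the weight of the untruncated component into the mixing distribution. Jauch et al. (2021) denote these weights by $\theta$ and $\omega$.

### 2.2 Finite discrete distributions

Let $d\ge2$, and let $\mathrm{LR}_d$ be the set of pairs of positive mass functions on $\{1,\dots,d\}$ for which $r_j=f_j/g_j$ is strictly decreasing. Write $G_j=\sum_{i\le j}g_i$ and $\bar F_j=\sum_{i\ge j}f_i$. The two representations are
$$f_i=g_i\sum_{j\ge i}\frac{u_j}{G_j},\qquad g_i=f_i\sum_{j\le i}\frac{v_j}{\bar F_j},$$
where $u_j=G_j(r_j-r_{j+1})$ and $v_j=\bar F_j(1/r_j-1/r_{j-1})$, with $r_{d+1}=1/r_0=0$. Each of $(g,u)$ and $(f,v)$ ranges over all pairs of positive mass functions. Summation by parts gives
$$V_j:=\sum_{i\le j}v_i=G_j+\bar F_{j+1}/r_j=G_{j-1}+\bar F_j/r_j,\qquad \bar U_j:=\sum_{i\ge j}u_i=r_jV_j.\tag{1}$$

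Given $(f^0,g^0)\in\mathrm{LR}_d$ and $\kappa>0$, set
$$c_j=\kappa\frac{g^0_j}{V^0_j},\qquad L_j=\kappa\frac{G^0_j}{V^0_{j+1}},\qquad R_j=\kappa\frac{\bar F^0_{j+1}}{\bar U^0_j},\qquad a_j=\kappa-L_j-R_j.$$
Here $1\le j\le d$ for $c_j$, and $1\le j<d$ for the others. All these numbers are positive. Let $\Pi(f^0,g^0,\kappa)$ be the prior under which
$$\frac{g_{j+1}}{G_{j+1}}\sim\mathrm{Beta}(c_{j+1},L_j),\qquad \frac{u_j}{\bar U_j}\sim\mathrm{Beta}(a_j,R_j),\qquad 1\le j<d,\tag{2}$$
all independently.

**Theorem 2.1 (Classification).** *A probability measure on $\mathrm{LR}_d$ is doubly independent if and only if it is a point mass or equals $\Pi(f^0,g^0,\kappa)$ for some $(f^0,g^0)\in\mathrm{LR}_d$ and $\kappa>0$. Under $\Pi(f^0,g^0,\kappa)$,*
$$\frac{f_j}{\bar F_j}\sim\mathrm{Beta}(c_j,R_j),\qquad \frac{v_{j+1}}{V_{j+1}}\sim\mathrm{Beta}(a_j,L_j),\qquad 1\le j<d,\tag{3}$$
*all independently, and $E(f,g,u,v)=(f^0,g^0,u^0,v^0)$.*

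Strict ordering cannot simply be dropped, because every prior with $f=g$ almost surely is doubly independent.

**Example 2.1.** When $d=2$, the vector $(g_1,f_1-g_1,f_2)$ is $\mathrm{Dirichlet}(L_1,a_1,R_1)$. When $d\ge3$, a Dirichlet distribution for $g$ would require $L_2=L_1+c_2$, whereas $L_2=L_1+c_2-a_2$. Thus, if $g$ has a Dirichlet prior, no choice of prior for $u$ yields double independence on $\mathrm{LR}_d$.

**Example 2.2.** For fixed $g$, the map $u\mapsto f$ has Jacobian $\prod_jg_j/G_j$. The uniform distribution on $\mathrm{LR}_d$ therefore satisfies (2) with $c_j=2$, $a_j=1$, $L_j=j$, and $R_j=d-j$. It is doubly independent, with $\kappa=d+1$ and $g^0_j=f^0_{d+1-j}=2j/\{d(d+1)\}$.

### 2.3 Distributions on the real line

Let $f^0$ and $g^0$ be positive densities on $\mathbb R$ whose ratio $r^0$ is non-increasing and locally absolutely continuous. A bar now denotes a survival function. Theorems 2.3 and 2.4 of Jauch et al. (2021) give the mixing distributions
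$$\bar U^0=r^0G^0+\bar F^0,\qquad V^0=G^0+\bar F^0/r^0,$$
where $U^0$ may have an atom at $+\infty$ and $V^0$ one at $-\infty$. For $\kappa>0$, define
$$L=\kappa G^0/V^0,\qquad R=\kappa\bar F^0/\bar U^0=\kappa-L.$$

We use the beta process priors of Hjort (1990); see also Walker and Muliere (1997). Write $H\sim\mathrm B_{\rightarrow}(H^0,R)$ if $\bar H(x)=\prod_{x_i\le x}(1-h_i)$, where $(x_i,h_i)$ are the points of a Poisson process on $\mathbb R\times(0,1)$ with intensity
$$R(x)\,h^{-1}(1-h)^{R(x)-1}\,dh\;dH^0(x)/\bar H^0(x).$$
Any remaining mass is placed at $+\infty$. Write $H\sim\mathrm B_{\leftarrow}(H^0,L)$ for the mirror image, in which $H(x)=\prod_{x_i>x}(1-h_i)$ and $L,H^0$ replace $R,\bar H^0$ in the intensity. In both cases $EH=H^0$.

Let $G^s$ be $G$ conditioned on $[-\infty,s]$, and let $F_s$ be $F$ conditioned on $[s,\infty]$.

**Theorem 2.2 (A doubly independent process).** *Let $G\sim\mathrm B_{\leftarrow}(G^0,L)$ and $U\sim\mathrm B_{\rightarrow}(U^0,R)$ be independent, and set $F=\int G^s\,dU(s)$. Then $F\le_{\rm LR}G$ and $G=\int F_s\,dV(s)$, where*
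$$F\sim\mathrm B_{\rightarrow}(F^0,R)\quad\text{and}\quad V\sim\mathrm B_{\leftarrow}(V^0,L)$$
*are independent. In particular, $EF=F^0$ and $EG=G^0$.*

Both $\mathrm B_{\rightarrow}(H,\kappa\bar H)$ and $\mathrm B_{\leftarrow}(H,\kappa H)$ equal the Dirichlet process $\mathrm{DP}(H,\kappa)$ with mean $H$ and precision $\kappa$ (Hjort, 1990). Hence $f^0=g^0$ gives $F=G\sim\mathrm{DP}(G^0,\kappa)$.

**Example 2.3 (Three Dirichlet processes).** Let $H$ have a positive density, and take $G^0=H^2$ and $\bar F^0=\bar H^2$. Then $U^0=V^0=H$, $L=\kappa H$, and $R=\kappa\bar H$. The Poisson intensities for $G$ and $F$ are twice those of a Dirichlet process. Consequently, if $P_1,P_2,P_3$ are independent $\mathrm{DP}(H,\kappa)$ distribution functions, then
$$\int_{(x,\infty)}\left\{1-\frac{P_1(x)P_2(x)}{P_1(s)P_2(s)}\right\}dP_3(s)\;\overset{d}{=}\;\{1-P_1(x)\}\{1-P_2(x)\}$$
as processes in $x$. Random truncation thus turns the law of a maximum into a random distribution that is distributed as the law of a minimum.

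## 3 The inference problem

### 3.1 Overview

Ferguson (1973) asked that a prior have large support and a manageable posterior. The priors $\Pi(f^0,g^0,\kappa)$ have positive densities on $\mathrm{LR}_d$. We establish large support for the process and then give an exact posterior calculation for finite discrete distributions.

### 3.2 Large support

Following Jauch et al. (2021), let $\mathrm{LR}_{\rm mix}(\mathbb R)$ consist of the pairs of densities with $g>0$ and $f/g$ non-increasing and locally absolutely continuous.

**Proposition 3.1.** *If $r^0$ is strictly decreasing, the weak support of the prior in Theorem 2.2 contains $\mathrm{LR}_{\rm mix}(\mathbb R)$.*

### 3.3 Computational implementation

Suppose we observe independent samples $X_1,\dots,X_n\sim f$ and $Y_1,\dots,Y_m\sim g$ on $\{1,\dots,d\}$. Let $A_j$ count the $X_i$ that are at most $j$, and let $C_j$ count all observations that are at most $j$. With $B$ the beta function, define
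$$M_j(k,l)=\binom{A_j-k}{l-k}\frac{B(a_j+l-k,\;R_j+n-l)}{B(a_j,R_j)}\;\frac{B(c_{j+1}+C_{j+1}-C_j,\;L_j+C_j-l)}{B(c_{j+1},L_j)}$$
for $0\le k\le l\le A_j$, and set $M_j(k,l)=0$ otherwise.

**Proposition 3.2.** *Under $\Pi(f^0,g^0,\kappa)$, the marginal likelihood is $\sum_l(M_1\cdots M_{d-1})(0,l)$. The posterior is a mixture over paths $0=K_0\le K_1\le\dots\le K_{d-1}$ with weights proportional to $\prod_jM_j(K_{j-1},K_j)$. Given the path, the variables $u_j/\bar U_j$ and $g_{j+1}/G_{j+1}$ are independent beta variables, whose parameters are the arguments of the two beta functions in the numerator of $M_j(K_{j-1},K_j)$.*

A forward recursion evaluates the marginal likelihood in $O(dn^2)$ operations. Backward sampling then gives exact independent posterior draws. Sums over similar paths were used by Brunner and Lo (1989) for mixtures of uniform densities.

## 4 Connections to other problems

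To test $H_0:F=G$, Jauch et al. (2021) give that event a prior probability strictly between zero and one. No such prior is doubly independent. Indeed, $H_0$ is determined by $U$ and also by $V$, so double independence would give $EF=E(F\mid H_0)=E(G\mid H_0)=EG$. Since $F\ge G$ pointwise, $H_0$ would have probability one. Double independence can instead be imposed under each hypothesis separately. With a Dirichlet prior under $H_0$, Proposition 3.2 gives the Bayes factor exactly.

Equation (4) below identifies the change of mixture representation with one step of the discrete Lotka–Volterra system (Hirota and Tsujimoto, 1995). Theorem 2.1 is therefore also a multivariate characterization of the kind studied for integrable maps by Sasada and Uozumi (2024). It matters that the number of coordinates is even. With an odd number, $\prod_{k\text{ odd}}\xi_k/(1+\xi_k)=\prod_{k\text{ odd}}\eta_k/(1+\eta_k)$, and reweighting by any function of this product preserves both independence statements.

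We have not proved a classification on the real line, nor posterior consistency for the process. Its realizations are discrete, and we do not know whether a doubly independent prior with large support can be concentrated on smooth densities.

# Supplementary material

## Proof of Theorem 2.1

Put $N=2d-2$, and for $1\le j<d$ define
$$\xi_{2j-1}=\frac{\bar U_{j+1}}{u_j},\quad \xi_{2j}=\frac{G_j}{g_{j+1}},\qquad \eta_{2j-1}=\frac{\bar F_{j+1}}{f_j},\quad \eta_{2j}=\frac{V_j}{v_{j+1}}.$$
Each of $\xi$ and $\eta$ identifies $\mathrm{LR}_d$ with $(0,\infty)^N$. We call the odd coordinates of either vector a *block*, and likewise the even coordinates. Double independence says that the two blocks of $\xi$ are independent, and so are those of $\eta$.

With $\xi_0=\eta_{N+1}=0$, we have
$$y_k:=\xi_k(1+\xi_{k-1})=\eta_k(1+\eta_{k+1}),\qquad 1\le k\le N.\tag{4}$$
To see this, set $e_j=g_j\bar U_j=f_jV_j$ and
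$$\Delta_j=f_jg_{j+1}-f_{j+1}g_j=u_jg_jg_{j+1}/G_j=v_{j+1}f_jf_{j+1}/\bar F_{j+1}.$$
Both sides of (4) equal $e_{j+1}/\Delta_j$ when $k=2j-1$, and $e_j/\Delta_j$ when $k=2j$.

Telescoping gives $y_2y_4\cdots y_N=g_1\prod_k(1+\xi_k)=f_1v_1\prod_k(1+\eta_k)$. Since $g_1=f_1v_1$, the two products over $k$ have a common value $Z$.

For $t=(\kappa,p_1,\dots,p_N)$, put $p_0=p_{N+1}=0$ and $q_k=\kappa-p_k-p_{k+1}$ for $0\le k\le N$. Let $b_{p,q}(x)=x^p(1+x)^{-p-q}$. Then
$$W_t:=Z^{-\kappa}\prod_{k=1}^Ny_k^{p_k}=\prod_{k=1}^Nb_{p_k,q_k}(\xi_k)=\prod_{k=1}^Nb_{p_k,q_{k-1}}(\eta_k).\tag{5}$$

### The backward direction

Equation (1) gives $c_j=\kappa-L_{j-1}-R_j$, with $L_0=R_d=0$, and
$$a_j=R_j\frac{u^0_j}{\bar U^0_{j+1}}=L_j\frac{v^0_{j+1}}{V^0_j},\qquad c_j=R_j\frac{f^0_j}{\bar F^0_{j+1}},\qquad c_{j+1}=L_j\frac{g^0_{j+1}}{G^0_j}.\tag{6}$$
Take $p_{2j-1}=R_j$ and $p_{2j}=L_j$, so that $q_{2j-1}=a_j$ and $q_{2j}=c_{j+1}$. The law (2) is then proportional to $W_t\prod_k d\xi_k/\xi_k$.

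In logarithmic coordinates, the maps $\xi\mapsto y$ and $\eta\mapsto y$ are triangular with unit Jacobian. The same law is therefore proportional to $W_t\prod_kd\eta_k/\eta_k$, and (5) gives (3). By (6), every variable in (2) and (3) has mean equal to its value at $(f^0,g^0)$. Independence then gives the stated means of $f,g,u,v$.

Every $t$ with all $p_k,q_k>0$ arises in this way. Choose the pair $(f^0,g^0)$ with $\xi^0_k=p_k/q_k$. By (6), its parameters solve $p_k=\xi^0_k(\kappa-p_k-p_{k+1})$, and this system has a unique solution.

### The forward direction

Let $P$ be doubly independent. We study ratios of moments, as is customary in characterizations by neutrality (Bobecka and Wesołowski, 2007).

Let $\mathcal T$ be the open convex set where $p_1,\dots,p_N>0$ and $q_0,\dots,q_N>2$. For $t\in\mathcal T$, let $P_t$ be the probability measure proportional to $W_tP$. By (5), it is doubly independent. First and second moments of the coordinates under $P_t$ are finite and real-analytic in $t$, being ratios of Laplace transforms. A hat denotes expectation under $P_t$. From (4),
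$$\hat y_k=\hat\xi_k(1+\hat\xi_{k-1})=\hat\eta_k(1+\hat\eta_{k+1}).\tag{7}$$

Let $T_k$ increase $p_k$ by one, which multiplies $W_t$ by $y_k$. Let $S$ increase $\kappa,p_2,p_4,\dots,p_N$ by one, which multiplies $W_t$ by $g_1$ and maps $\mathcal T$ into itself. These shifts commute, and they act on functions of $t$ by composition. They reweight the four blocks by the following factors.

| Shift | odd $\xi$ | even $\xi$ | odd $\eta$ | even $\eta$ |
|---|---|---|---|---|
| $S$ | $1$ | $g_1$ | $(1+\eta_1)^{-1}$ | $v_1$ |
| $T_1$ | $\xi_1$ | $1$ | $\eta_1$ | $1+\eta_2$ |
| $T_2$ | $1+\xi_1$ | $\xi_2$ | $1+\eta_3$ | $\eta_2$ |

Write $x=\hat\xi_1$, $z=\hat\eta_1$, and $w=1+\hat\eta_2$, so that $x=zw$. The table yields
$$(1+x)\,T_2\hat\xi_k=\hat\xi_k+x\,T_1\hat\xi_k\qquad(k\text{ odd}),\tag{8}$$
$$w\,T_1\hat\eta_k=\hat\eta_k+(w-1)\,T_2\hat\eta_k\qquad(k\text{ even}).\tag{9}$$

We need three lemmas. The first contains the main argument.

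**Lemma 1 (First coordinates).** *Under every $P_t$, the variable $\xi_1$ is uncorrelated with $\xi_2,\dots,\xi_N$, and $\eta_1,\eta_2$ are uncorrelated with $\eta_3,\dots,\eta_N$.*

*Proof.* It suffices to show that $\hat\xi_k$ is $T_1$-invariant for all $k\ge2$. Downward induction in (7) then gives the same for $\hat\eta_k$, $k\ge3$, and these invariances are the asserted absence of correlation.

Invariance is automatic for even $k$. Suppose it fails for some odd $k\ge3$, and take the largest such $k$. Downward induction in (7) shows that $\hat\eta_{k+2}$ is $T_1$-invariant. Put
$$\zeta=\hat\xi_k,\qquad \rho=\hat\eta_k,\qquad \sigma=\frac{\hat\xi_{k+1}}{1+\hat\eta_{k+2}},\qquad \tau=1+\hat\xi_{k-1}>1.$$
Then $x,\zeta$ are $S$-invariant and $\sigma,\tau$ are $T_1$-invariant. By (7),
$$\hat\eta_{k+1}=\sigma(1+\zeta),\qquad \rho=\frac{\tau\zeta}{1+\sigma+\sigma\zeta},\qquad \frac1\rho=\frac{1+\sigma}{\tau}\Big(1+\frac1\zeta\Big)-\frac1\tau.\tag{10}$$

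By analyticity, $T_1\zeta\ne\zeta$ almost everywhere. Fix $t$ such that this holds at all integer translates of $t$ where it is defined. Take all $q_l$ large enough that the boundedly many $T$-shifts below stay in $\mathcal T$. An argument $(n,i)$, with $n\ge0$ and $i\in\{0,1,2\}$, denotes evaluation at $S^nT_1^it$.

*Step 1: there are constants $\alpha>0$ and $\beta$ such that*
$$z(n,i)=\frac{\alpha+i}{n+\beta-i}.\tag{11}$$

The variable $\eta_1$ is nondegenerate. Otherwise $T_1\rho=\rho$, and (10) would give $T_1\zeta=\zeta$. Since $S$ reweights by $(1+\eta_1)^{-1}$, the sequence $z(n,i)$ decreases strictly in $n$ to the essential infimum of $\eta_1$. Thus $\epsilon=z/(1+z)$ decreases strictly to a limit $\epsilon_\infty$ that does not depend on $i$.

Let $\lambda=(1+T_1\zeta)/(1+\zeta)\ne1$. By (10), $\lambda=T_1\hat\eta_{k+1}/\hat\eta_{k+1}$ as well. Applying (8) to $\zeta$ and (9) to $\hat\eta_{k+1}$ gives
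$$\frac{T_2\sigma}{\sigma}=\frac{(w\lambda-1)(1+x)}{(w-1)(1+x\lambda)}=1+\frac{(\lambda-1)(w+x)}{(w-1)(1+x\lambda)}.$$
Since $\epsilon=x/(w+x)$, this rearranges to
$$\frac{\sigma}{T_2\sigma-\sigma}=\frac{1+x\lambda}{\lambda-1}\Big(1-\frac{1+x}{x}\,\epsilon\Big).\tag{12}$$
At $(n,i)$, the left side depends only on $n$, while $x$ and $\lambda$ depend only on $i$. Subtracting the limit as $n\to\infty$, we find
$$\epsilon(n,i)=\epsilon_\infty+\gamma_i\mu_n,$$
where the $\gamma_i$ are nonzero and the $\mu_n$ are nonzero and distinct.

Computing the mean of $\eta_1(1+\eta_1)$ in two ways gives, for $n\ge1$,
$$z(n,i)\{1+z(n,i+1)\}=\{1+z(n,i)\}\,z(n-1,i).\tag{13}$$
Equivalently, $\epsilon(n-1,i)-\epsilon(n,i)=\epsilon(n-1,i)\{\epsilon(n,i+1)-\epsilon(n,i)\}$. Hence
$$\mu_{n-1}/\mu_n-1=(\gamma_{i+1}-\gamma_i)(\mu_{n-1}+\epsilon_\infty/\gamma_i),\qquad i=0,1.$$
The left side is nonzero and free of $i$. It follows that $\gamma_1-\gamma_0=\gamma_2-\gamma_1\ne0$, and then that $\epsilon_\infty=0$. Rescale so that $\gamma_i=\alpha+i$. Then $1/\mu_n-1/\mu_{n-1}=1$, which gives (11). Positivity for large $n$ gives $\alpha>0$.

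Equation (12) also shows that $\sigma$ is not $S$-invariant. We may therefore require in addition that $S\sigma\ne\sigma$ at all integer translates of $t$ in $\mathcal T$.

*Step 2: for $i=0,1$, the value $\tau(n,i)$ is constant and $\rho(n,i)=\tau z(n,i)$.*

Apply Step 1 at $T_kt$ to obtain constants $\alpha',\beta'$. Computing the mean of $\eta_1\eta_k$ in two ways gives $T_1\rho/\rho=T_kz/z$. Thus
$$Q_i(n):=\frac{\rho(n,i+1)}{\rho(n,i)}=\frac{\alpha'+i}{\alpha+i}\cdot\frac{n+\beta-i}{n+\beta'-i},\qquad i=0,1.$$
Writing $\zeta_i=\zeta(n,i)$, we also have from (10) that
$$Q_0=\frac{\zeta_1(1+\sigma+\sigma\zeta_0)}{\zeta_0(1+\sigma+\sigma\zeta_1)}.$$
This is strictly monotone in $\sigma$, and its limits at $\sigma=0$ and $\sigma=\infty$ lie strictly on the same side of one. So $Q_0(n)$ is nonconstant and bounded away from one. Hence $\beta'\ne\beta$ and $\alpha'\ne\alpha$.

The last identity in (10) shows that
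$$\frac{Q_0-1}{1-1/Q_1}=\frac{1/\zeta_0-1/\zeta_1}{1/\zeta_1-1/\zeta_2}$$
is free of $n$. Comparing the poles of $Q_0$ and $1/Q_1$ gives $\beta'=\beta-1$. With $M=n+\beta-1$, we then have
$$Q_0-1=\frac{(\alpha'-\alpha)M+\alpha'}{\alpha M},\qquad 1-\frac1{Q_1}=\frac{(\alpha'-\alpha)M+\alpha+1}{(\alpha'+1)M}.$$
Comparing zeros gives $\alpha'=\alpha+1$.

Thus $T_kz=T_1z$ at $(n,0)$ and $(n,1)$, and $\rho/z$ takes the same value at these two points. Moreover, by the table and (13),
$$\frac{\rho(n-1,i)}{\rho(n,i)}=\frac{1+(T_kz)(n,i)}{1+z(n,i)}=\frac{z(n-1,i)}{z(n,i)}.$$
So $\rho(n,i)=Cz(n,i)$ for a constant $C$. Substitution in (10) gives
$$\frac{n+\alpha+\beta}{C(\alpha+i)}-\frac1C=\frac{1+\sigma}{\tau}\Big(1+\frac1{\zeta_i}\Big)-\frac1\tau,\qquad i=0,1.$$
Subtracting these two equations shows that $(1+\sigma)/\tau$ is a constant multiple of $n+\alpha+\beta$. The same is then true of $1/\tau-1/C$. This quantity is bounded, so it vanishes, and $\tau=C$.

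*Step 3: a contradiction.*

For $i=0,1$, the quantity $\hat y_{k-1}=(\tau-1)(1+\hat\xi_{k-2})$ does not depend on $n$. By (7) and Steps 1 and 2,
$$\hat\eta_{k-1}(n,i)=\frac{\hat y_{k-1}}{1+\rho}=D_i\,\frac{n+\beta-i}{n+\beta-i+\tau(\alpha+i)}$$
with $D_i>0$. The same argument at $T_2t$ shows that $(T_2\hat\eta_{k-1})(n,0)$ is a ratio of affine functions of $n$.

Now evaluate (9) at $(n,0)$, where $w=x(n+\beta)/\alpha$:
$$w\,\hat\eta_{k-1}(n,1)-\hat\eta_{k-1}(n,0)=(w-1)\,(T_2\hat\eta_{k-1})(n,0).$$
This is an identity between rational functions of $n$. The right side has at most one finite pole. The left side has poles at $n+\beta=-\tau\alpha$ and $n+\beta=1-\tau-\tau\alpha$. They are distinct because $\tau>1$. Neither is cancelled by a numerator, since the numerators vanish only at $n+\beta\in\{0,1\}$. This is a contradiction. ∎

**Lemma 2 (All coordinates).** *Under every $P_t$, the coordinates of $\xi$ are pairwise uncorrelated, and so are those of $\eta$.*

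*Proof.* We show by induction on $l$ that $\xi_l$ and $\eta_{l+1}$ are uncorrelated with all later coordinates of their respective vectors. Lemma 1 covers $l=1$, as well as $\eta_1$.

Suppose the claim holds for $l-1$. Let $k>l$ have the parity of $l$, and put
$$c=\mathrm{cov}(\xi_l,\xi_k)/\hat\xi_l,\qquad c'=\mathrm{cov}(\eta_{l+1},\eta_{k+1})/(1+\hat\eta_{l+1}).$$
Computing $E(y_ly_k)/(\hat y_l\hat y_k)$ from both sides of (4) gives $c/\hat\xi_k=c'/(1+\hat\eta_{k+1})$. If $k=N$, then $c'=0$, and so $c=0$. If $k<N$, the same calculation for $y_ly_{k+1}$ gives $c/(1+\hat\xi_k)=c'/\hat\eta_{k+1}$. The two equations imply $c=-c'$, and hence $c=c'=0$. ∎

The last lemma is essentially the known characterization of Gyotoku et al. (2026). We include a proof that also handles degenerate coordinates.

**Lemma 3 (Identification).** *Either $P$ is a point mass, or it is proportional to $W_{t^*}\prod_kd\xi_k/\xi_k$ for some $t^*$ with all $p^*_k,q^*_k>0$.*

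*Proof.* Fix one of the four blocks. The exponents with which (5) reweights that block range over an open set as $t$ ranges over $\mathcal T$. By analyticity, Lemma 2 remains true when each coordinate in the block is reweighted by its own arbitrary $b_{p,q}$ with $p>0$ and $q>2$.

Reweighting by a coordinate changes its exponents from $(p,q)$ to $(p+1,q-1)$. Reweighting by one plus that coordinate changes them to $(p,q-1)$. Neither move alters the means of the other coordinates, and these moves connect all integer pairs $p\ge1$, $q\ge3$. At integer points we may therefore write
$$\hat\xi_l=\phi_l(p_l,q_l),\qquad \hat\eta_l=\psi_l(p_l,q_{l-1}).$$
As in (13), each of these functions satisfies
$$\phi(p,q)\{1+\phi(p+1,q-1)\}=\{1+\phi(p,q)\}\,\phi(p,q-1).\tag{14}$$

Let $l<N$. The shift $T_{l+1}$ leaves $\hat\xi_{l-1}$ and $\hat\eta_l$ unchanged. By (7) and (14),
$$\frac{\phi_l(p_l,q_l-1)}{\phi_l(p_l,q_l)}=\frac{\psi_{l+1}(p_{l+1},q_l-1)}{\psi_{l+1}(p_{l+1},q_l)}.$$
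All integers $p_l,p_{l+1}\ge1$ and $q_l\ge4$ are attainable, by setting the other $p_k$ to one. The common ratio therefore depends only on $q_l$. Thus $\phi_l=A(p)/D(q)$ and $\psi_{l+1}=A'(p)/D(q)$ for positive functions $A,A',D$. By (14), these three functions have the same constant increment. After rescaling,
$$\phi_l(p,q)=\frac{\delta_lp+\alpha_l}{\delta_l(q-1)+\mu_l},\qquad \psi_{l+1}(p,q)=\frac{\delta_lp+\alpha'_{l+1}}{\delta_l(q-1)+\mu_l},\qquad \delta_l\in\{0,1\}.$$

For $2\le l<N$, equation (7) becomes
$$\frac{\delta_lp_l+\alpha_l}{\delta_l(\kappa-p_l-1)+\mu_l+\alpha'_{l+1}}=\frac{\delta_{l-1}p_l+\alpha'_l}{\delta_{l-1}(\kappa-p_l-1)+\mu_{l-1}+\alpha_{l-1}}.\tag{15}$$
Hence all $\delta_l$ have a common value $\delta$. Equation (7) with $k=N$ shows that $\phi_N$ has the same form for $q\ge4$, with $\alpha_N=\alpha'_N$ and $\mu_N=\mu_{N-1}+\alpha_{N-1}$.

If $\delta=0$, reweighting by $\xi_l$ does not change $\hat\xi_l$. Every coordinate then has variance zero, and $P$ is a point mass.

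Suppose $\delta=1$. For either block of $\xi$, the moments $E_P\prod_lb_{p_l,q_l}(\xi_l)$ have successive ratios $\phi_l$ and $1+\phi_l$. They are therefore proportional to $\prod_lB(p_l+\alpha_l,q_l+\mu_l)$ for all integers $p_l\ge1$, $q_l\ge4$. By uniqueness in the Hausdorff moment problem for the variables $1/(1+\xi_l)$, the measure $P$ is proportional to $\prod_lb_{\alpha_l,\mu_l}(\xi_l)\,d\xi_l/\xi_l$. Integrability forces $\alpha_l,\mu_l>0$.

Finally, (15) gives $\alpha'_l=\alpha_l$. Together with the formula for $\mu_N$, it also shows that $\alpha_l+\mu_l+\alpha_{l+1}$, with $\alpha_{N+1}=0$, has a common value $\kappa^*$. Take $t^*=(\kappa^*,\alpha_1,\dots,\alpha_N)$, and note that $q^*_0=\mu_1+\alpha_2>0$. ∎

By the last paragraph of the backward direction, the nondegenerate law in Lemma 3 is some $\Pi(f^0,g^0,\kappa^*)$. This proves the theorem.

## Proof of Theorem 2.2

We regard all distributions as measures on the compact space $[-\infty,\infty]$.

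**Lemma 4 (Continuity).** *The map $(G,U)\mapsto\int G^s\,dU(s)$ is weakly continuous at every pair such that $G$ is carried by $\mathbb R$, $G(x)>0$ for all real $x$, and $U$ charges neither $-\infty$ nor any atom of $G$.*

*Proof.* The value of the mixture distribution function at $x$ is $\int G(x)/G(\max\{x,s\})\,dU(s)$. Let $(G_n,U_n)\to(G,U)$, and let $x$ be a continuity point of $G$. The integrands are bounded by one. They converge along every sequence $s_n\to s$ whenever $s$ is not an atom of $G$. The extended continuous mapping theorem gives convergence of the integrals. ∎

We pass to the limit from finite grids, as in Hjort (1990). Take partitions of $\mathbb R$ into finitely many intervals whose extreme cut points tend to $\pm\infty$ and whose bounded cells have mesh tending to zero. Place the $F^0$ and $G^0$ masses of each cell at one point of that cell, and draw the four discrete distributions using (2).

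The discretized ratio may have ties, in which case some $a_j=0$. We read $\mathrm{Beta}(0,\cdot)$ as a point mass at zero. Equation (3) persists by continuity, since $(g,u)\mapsto(f,v)$ is continuous where $g>0$ and $u_d>0$.

Because $r^0$ is continuous, (1) shows that $\bar U^0_j,V^0_j,L_j,R_j$ converge locally uniformly to their continuous counterparts. Let $H$ stand for $F$ or $U$. By (6), its discrete hazards are independent $\mathrm{Beta}(R_jo_j,R_j)$ variables, where $1+o_j=\bar H^0_j/\bar H^0_{j+1}$. For real $x<y$ and a positive integer $p$, the $p$th moment of $\bar H(y)/\bar H(x)$ is therefore
$$\prod_{j}\prod_{i=0}^{p-1}\Big(1+\frac{R_jo_j}{R_j+i}\Big)^{-1}\;\longrightarrow\;\exp\Big\{-\int_x^y\sum_{i=0}^{p-1}\frac{R}{R+i}\,\frac{dH^0}{\bar H^0}\Big\},$$
where $j$ runs over the support points in $(x,y]$. The convergence is that of Riemann–Stieltjes sums, since $\max_jo_j\to0$. By the exponential formula for Poisson processes, the limit is the corresponding moment under $\mathrm B_{\rightarrow}(H^0,R)$.

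Ratios over disjoint intervals are independent. Also $EH(x)\to H^0(x)$, which is arbitrarily small for $x$ near $-\infty$. The finite-dimensional distributions therefore converge, and $H$ converges in law to $\mathrm B_{\rightarrow}(H^0,R)$. The mirror argument applies to $G$ and $V$.

By compactness, a subsequence of the joint laws of $(G,U,F,V)$ converges. The limit has the four stated marginals, with $G\perp U$ and $F\perp V$.

In the limit, $G$ is carried by $\mathbb R$ and $U$ does not charge $-\infty$, because their means have these properties. The sum of the Poisson marks of $G$ to the right of $x$ has finite mean $-\log G^0(x)$, so $G(x)>0$ almost surely. Since $G$ and $U$ are independent and have no fixed atoms in $\mathbb R$, they share no atoms. Lemma 4 and its mirror image now show that both mixture identities pass to the limit.

Finally, $dF/dG(x)=\int_{[x,\infty]}dU(s)/G(s)$ is non-increasing, so $F\le_{\rm LR}G$. ∎

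## Proof of Proposition 3.1

If $r^0$ is strictly decreasing, $U^0$ charges every interval. The increments of $-\log\bar U$ over disjoint intervals are independent, driftless, infinitely divisible variables whose Lévy measures charge every subinterval of $(0,\infty)$. Each increment thus has support $[0,\infty)$, and $U$ has full weak support. The same holds for $G$, and by independence for $(G,U)$.

By Theorem 2.3 of Jauch et al. (2021), every member of $\mathrm{LR}_{\rm mix}(\mathbb R)$ is the image of a pair with $G$ continuous and positive and with $U$ carried by $(-\infty,\infty]$. Lemma 4 applies at such a pair, and the result follows. ∎

## Proof of Proposition 3.2

Introduce a truncation point $S_i\ge X_i$ for each $X_i$, and let $K_j=\#\{i:S_i\le j\}$. Write $\lambda_j=u_j/\bar U_j$ and $h_j=g_{j+1}/G_{j+1}$. The augmented likelihood is
$$\prod_{i=1}^n\frac{g_{X_i}u_{S_i}}{G_{S_i}}\prod_{i=1}^mg_{Y_i}=\prod_{j=1}^{d-1}\lambda_j^{K_j-K_{j-1}}(1-\lambda_j)^{n-K_j}\,h_j^{C_{j+1}-C_j}(1-h_j)^{C_j-K_j}.$$
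Assign the truncation points in increasing order. At stage $j$, there are $A_j-K_{j-1}$ eligible observations, of which $K_j-K_{j-1}$ receive the value $j$. This gives the binomial coefficient in $M_j$. Integrating against the independent beta distributions in (2) gives the remaining factors and the stated conditional distributions. ∎
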